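# The Price of Decoupling: Optimal Outlier Rates for Scale Estimation from Pairwise Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many outliers can be tolerated when the scale between two 3D point clouds is estimated from pairwise invariants, as in the first stage of TEASER. An estimator is *pooled* if it sees the differences between all pairs of correspondences, but not which differences share a point. We assume a scale in $[1,2]$, sources in the unit ball, inlier noise at most $\beta$, and bounded density at resolution $\beta$ for the inlier sources in $\mathbb R^3$ and for the outliers in $\mathbb R^6$.

In this model, unrestricted estimators need an inlier rate of order $\beta^3$. We show that, in the worst case and for small $\beta$, (i) TEASER's adaptive voting needs order $\beta^{1/2}$, (ii) every pooled estimator needs order $\beta^{3/2}$, and (iii) a quadratic-time *signed voting* rule attains order $\beta^{3/2}$. The lower bound comes from two finite instances with identical invariants and different scales. We also determine, up to a logarithmic factor, how many candidate scales a pooled estimator must keep below this threshold when its input is a distribution. For $N$ correspondences with noiseless inliers and no other consistent triple, we show that $\sqrt N+1$ inliers suffice for a pooled estimator, while $\sqrt N$ do not.

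## I. Introduction

Correspondence-based registration looks for a scale $s^\circ$, a rotation $R^\circ$, and a translation $t^\circ$ such that $b_i\approx s^\circ R^\circ a_i+t^\circ$ for an unknown subset of $N$ putative matches $(a_i,b_i)$.

TEASER, by Yang, Shi, and Carlone [1], solves this problem in stages. Differences of correspondences, called *translation invariant measurements* (TIMs), eliminate the translation. Their length ratios, called *translation and rotation invariant measurements* (TRIMs), also eliminate the rotation. A vote among the TRIMs fixes the scale, which is then used for maximum clique pruning and for rotation and translation estimation.

The experiments in [1] show robustness to 99% outliers with known scale, but failures at 90% with unknown scale. This paper asks how much of that gap can be closed by a better use of the same invariants.

**Contribution.** We answer the question up to constants for *spread* instances (Definition 2), where the inlier sources fill a volume and the outliers are adversarial but have bounded density. In each row below, an inlier rate above a constant multiple of the threshold guarantees scale error $O(\beta)$. At a smaller constant multiple, the error can be $1/2$ or more.

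| Scale estimator | Threshold on the inlier rate | Result |
|---|---|---|
| Adaptive voting [1] | $\beta^{1/2}$ | Theorem 4 |
| **Best pooled estimator** | $\beta^{3/2}$ | Theorems 6 and 7 |
| Best unrestricted estimator | $\beta^{3}$ | Proposition 3 |

The first contribution (Section IV) is the threshold of adaptive voting. Its failure already occurs with independent, uniform outliers.

The second and main contribution (Section V) is a lower bound for *every* pooled estimator, whatever its loss function or running time. The TIMs form the autocorrelation of the correspondence set, so estimating from them is a phase retrieval problem. We use this to build correspondence sets that have the same TIMs, although each has its own unambiguous scale.

The third contribution (Section VI) is a voting rule that matches the lower bound using only the lengths of the TIMs.

The last contribution (Section VII) concerns estimators that return several candidates. For distributions with inlier rate $p$ between $\beta^2$ and $\beta^{3/2}$, the number of candidates needed is $\beta^3/p^2$, up to a logarithmic factor.

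## II. Related Work

### A. Robust Registration

**Unknown scale.** Later methods outperform TEASER empirically by examining pairs that share a point. PCR-99 [2] tests triplets for scale consistency. Sim(3)-TurboReg [3] compares the scale of a pair with local scales at its endpoints, and its experiments single out the scale stage as TEASER's weak point. These methods are not pooled. Our lower bound shows that additional information of some kind is necessary.

**Guarantees.** The estimation contracts of [1, Sec. IX] and Carlone [4] give sufficient conditions for accuracy. In particular, [1, Thm. 15] needs only three noiseless inliers when the outliers are generic and certain a posteriori checks pass. The noisy contract [1, Thm. 17] assumes that the inliers belong to the maximum consensus set of each subproblem. Peng *et al.* [5] study a relaxation of the rotation subproblem, and Wu *et al.* [6] relate inlier recovery to planted cliques. We know of no earlier outlier threshold for the class of pooled estimators.

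### B. Homometry and Voting

**Homometric sets.** Two sets with the same multiset of differences are called *homometric*. It is classical that $U+V$ and $U-V$ are homometric; see Rosenblatt and Seymour [7]. We combine this fact with the Sidon sets of Erdős and Turán [8]. Generic configurations are determined by their unlabeled distances (Boutin and Kemper [9]), so some structure is unavoidable in finite examples. Section VII uses all-pass filters, another standard source of ambiguity in phase retrieval.

**Voting and spectra.** Brown [10] introduced negative votes to reduce the bias of the Hough transform. Power spectra are used to decouple image registration [11], and spherical averages of Fourier transforms are a standard tool for distance sets [12]. Signed voting draws on these ideas. What is new is its guarantee against adversarial spread outliers, and its optimality.

## III. Notations and Preliminaries

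**Measurements.** A correspondence is a point $x=(a,b)\in\mathbb R^3\times\mathbb R^3$, with *source* $a$ and *target* $b$. The data is a probability measure $\mu$ on correspondences, and a finite set is identified with its empirical measure. For independent $x,x'\sim\mu$, the TIM is $x-x'$, and its lengths are

$$r=\|a-a'\|,\qquad \rho=\|b-b'\|.$$

The TRIM of [1] is $\rho/r$, with noise bound $2\beta/r$.

**Definition 1 (Pooled Estimator).** An estimator is *pooled* if it depends on the data only through the law of $x-x'$. For a finite set, this means the multiset of all $N^2$ differences.

The scale stage of TEASER, on its default complete graph, is pooled.

**Definition 2 (Spread Instance).** Fix $\Lambda\ge1$. A *spread instance with inlier rate $p$* is a measure $\mu=p\nu+(1-p)\omega$, where the inlier law $\nu$ and the outlier law $\omega$ are supported on $\{\|a\|\le1\}$ and satisfy:

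- **(A1)** $\|b-s^\circ R^\circ a-t^\circ\|\le\beta$ holds $\nu$-almost surely, with $s^\circ\in[1,2]$ and $R^\circ\in\mathrm{SO}(3)$.
- **(A2)** $\nu\{a\in B\}\le\Lambda\beta^3$ for every ball $B\subset\mathbb R^3$ of radius $\beta$.
- **(A3)** $\omega(B)\le\Lambda\beta^6$ for every ball $B\subset\mathbb R^6$ of radius $\beta$.

Condition (A3) is a quantitative notion of generic outliers. It holds for any bounded density, with a suitable $\Lambda$.

**Constants.** Throughout, $\Lambda$ is fixed and at least a sufficiently large absolute constant, and $\beta$ is sufficiently small in terms of $\Lambda$. The positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\Lambda$. We write $\hat f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$. A *$\beta$-cube* is a cell of the grid of side $\beta$.

We use two consequences of Definition 2, both obtained by covering with balls of radius $\beta$.

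- **(F1)** There is $r_0=r_0(\Lambda)\in(0,1]$ such that $\nu\{a\in B\}\le1/4$ for every ball $B$ of radius $r_0$.
- **(F2)** Let $K\ge1$. If any two points of a set $E$ with sources in the same $\beta$-cube have targets within $K\beta$ of each other, then $\omega(E)\lesssim K^3\beta^3$.

The following elementary result provides the baseline.

**Proposition 3 (Unrestricted Estimation).**

1. *On a spread instance with $p\ge C\beta^3$, consensus maximization with tolerance $\beta$ over similarities with $s\in[1,2]$ has scale error $O(\beta)$.*
2. *There is a measure that is a spread instance with $p=\beta^3$ both for $s^\circ=1$ and for $s^\circ=2$.*
3. *Consider a spread instance with $N$ points, and $\hat s\in[1,2]$ with $|\hat s-s^\circ|\le\kappa\beta$. Join two points when $|\rho-\hat sr|\le2(1+\kappa)\beta$. A maximum clique has at least $pN$ points, of which $O((1+\kappa)^3\beta^3N)$ are outliers.*

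The proof is in Appendix A. By part 3, clique pruning is effective down to the optimal rate $\beta^3$ once it receives an accurate scale.

## IV. Adaptive Voting: Outlier Threshold

With the default parameter $\bar c=1$, the truncated least squares scale estimate of [1] maximizes

$$\Gamma(s)=\mathbb E\,\max\Big\{0,\;1-\frac{(\rho-sr)^2}{4\beta^2}\Big\}.\tag{1}$$

**Theorem 4 (Threshold of Adaptive Voting).**

1. *On a spread instance with $p\ge C\beta^{1/2}$, every maximizer of $\Gamma$ on $[1,2]$ is within $O(\beta)$ of $s^\circ$.*
2. *Let the sources be uniform in the unit ball. Let $b=a$ for inliers, and let the outlier targets be independent of the sources and uniform in the centered ball of radius 5. If $p\le c\beta^{1/2}$, every maximizer of $\Gamma$, over $[1,2]$ or over $s>0$, exceeds $3/2$. Almost surely, the same holds for $N$ independent samples for all large $N$.*

The proof is in Appendix B. Inlier pairs create a peak of height about $p^2$, while outlier pairs create a sloping background of height about $\beta$. More data does not remove this bias.

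## V. Lower Bounds for Pooled Estimators

For finite $U,V\subset\mathbb R^6$, let $U\pm V$ be the multiset of all $u\pm v$. Then

$$U+V\ \text{ and }\ U-V\ \text{ have the same multiset of TIMs},\tag{2}$$

because $(u+v)-(u'+v')=(u-v')-(u'-v)$. We apply (2) in the coordinates

$$(a,b)=\Phi(y,z)=(y+z,\;2y+z).\tag{3}$$

The equation $b=a$ becomes $y=0$, and $b=2a$ becomes $z=0$. We choose $U$ and $V$ so that changing the sign of $V$ moves the inliers from the first subspace to the second.

### A. Noiseless Inliers

Call a finite set *clean* if its sources are distinct, it has $n\ge3$ noiseless inliers, and any three correspondences fitted exactly by one similarity are all inliers. Any consistent triple in a clean set reveals the scale.

**Theorem 5 (Pooled Estimation with Noiseless Inliers).**

1. *There is a pooled estimator that recovers $s^\circ$ from every clean set with $n(n-1)>N$, and hence whenever $n\ge\sqrt N+1$.*
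2. *For every $n\ge3$, there are two clean sets with $n$ inliers among $N=n^2$ correspondences, with identical TIMs and with scales 1 and 2.*

The proof is in Appendix C. Thus, if the generic outliers of [1, Thm. 15] are only required to form no consistent triple, the number of inliers needed rises from three to about $\sqrt N$.

### B. Noisy Inliers

**Theorem 6 (Lower Bound with Noisy Inliers).** *There are two finite spread instances with distinct sources, the same size, and the same inlier rate $p\ge20\beta^{3/2}$, whose multisets of TIMs are identical and whose scales are 1 and 2. Every pooled estimator therefore has error at least $1/2$ on one of them.*

The proof is in Appendix D. We take a set $T$ of about $\beta^{-3/2}$ grid points whose pairwise sums are distinct. Both $T+T$ and $T-T$ have bounded multiplicities, except that $T-T$ places a fraction $1/|T|$ of its mass at the origin. That peak supplies the inliers.

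Both instances lie far above the threshold of Proposition 3, so consensus maximization solves each of them. The ambiguity is created by pooling.

## VI. Signed Voting: A Matching Upper Bound

We remove the background in (1) by letting each pair vote *against* scales that it narrowly misses. Fix two smooth functions:

- a weight $w$ with values in $[0,1]$, equal to 1 on $[r_0,2]$ and supported in $[r_0/2,3]$;
- an even function $h$, equal to 1 on $[-4,4]$ and supported in $[-8,8]$, with $\int h(t)\,dt=\int t^2h(t)\,dt=0$.

The two moment conditions can be met by adding two even bumps supported in $4<|t|<8$. Define

$$k_s(x-x')=\frac{w(r)}{r\rho}\,h\Big(\frac{\rho-sr}{\beta}\Big),\qquad V(s)=\mathbb E\,k_s(x-x').\tag{4}$$

> **Algorithm 1: Signed Voting.**
> 1. Form the grid $\mathcal S=[1,2]\cap(1+\beta\mathbb Z)$.
> 2. For each pair $i\ne j$, add $k_s(x_i-x_j)$ to the score of each $s\in\mathcal S$ where it is nonzero.
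> 3. Return the scale $\hat s$ with the largest score.

On the support of $k_s$ we have $r,\rho\ge r_0/4$, so $k_s$ is smooth and uniformly bounded. Each pair votes on at most $1+32/r_0$ grid points. The running time is therefore $O(N^2+1/\beta)$.

**Theorem 7 (Estimation Contract for Signed Voting).** *Let $\mu$ be a spread instance with $p\ge C\beta^{3/2}$.*

1. *Every maximizer $\hat s$ of $V$ on $\mathcal S$ satisfies $|\hat s-s^\circ|\le20\beta/r_0$.*
2. *Given $N$ independent samples from $\mu$, Algorithm 1 satisfies the same bound with probability at least $1-C/(p^2N)$.*

The proof is in Appendix F. It rests on the following estimate, proved in Appendix E. For finite signed measures on $\mathbb R^6$, write

$$\langle\alpha,\alpha'\rangle_s=\iint k_s(x-x')\,d\alpha(x)\,d\alpha'(x'),\qquad \|\alpha\|_\beta^2=\sum_{\beta\text{-cubes }Q}|\alpha|(Q)^2.$$

**Lemma 8 (Cancellation of Votes).** *For all finite signed measures $\alpha,\alpha'$,*

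$$\sum_{s\in\mathcal S}|\langle\alpha,\alpha'\rangle_s|\lesssim\beta^{-3}\|\alpha\|_\beta\|\alpha'\|_\beta.$$

Since $\|\omega\|_\beta\lesssim\beta^3$, the contribution of outlier pairs drops from order $\beta$ to $O(\beta^3)$. This requires neither smoothness nor knowledge of $\omega$.

## VII. Multiple Scale Hypotheses

Below the threshold, one could keep several scales and run the remaining stages on each. The next theorem says how many are needed.

**Theorem 9 (Number of Hypotheses).**

1. *There is a pooled estimator that, given $p\ge C\beta^3$ and a spread instance with rate $p$, returns $O(1+\beta^3/p^2)$ scales, one of which is within $\beta$ of $s^\circ$.*
2. *Let $L\le\beta^{-3}$ and $0<\varepsilon\le1$. Choose any $s_1,\dots,s_L\in[1,2]$ and rotations $R_1,\dots,R_L$. If*
$$0<p\le\frac{c\,\varepsilon\,\beta^{3/2}}{\sqrt{L\log(1/\beta)}},$$
*there are $L$ spread instances with rate $p$, ground truths $(s_\ell,R_\ell,0)$, and the same TIM law. Their outlier densities are within a factor $1\pm\varepsilon$ of one fixed density under which source and target are independent. The outlier targets are unbounded.*

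The proof is in Appendix G. Taking scales $3\beta$ apart shows that, for $p\ge C\beta^3$, the shortest list $L^\star$ that guarantees accuracy $\beta$ satisfies

$$\min\Big\{\frac1\beta,\ \frac{\beta^3}{p^2\log(1/\beta)}\Big\}\lesssim L^\star\lesssim\min\Big\{\frac1\beta,\ 1+\frac{\beta^3}{p^2}\Big\}.$$

At $p=\beta^2/\sqrt{\log(1/\beta)}$, pooling therefore saves only a constant factor over trying every scale on the grid.

**Remark 10 (Finite Sets and Distributions).** Theorems 5 and 6 concern finite sets whose TIMs agree exactly. Part 2 of Theorem 9 concerns distributions. For sampled data, it applies to estimators that use disjoint pairs, and to those whose large-sample limit depends only on the TIM law.

## VIII. Conclusion

For spread instances, the inlier rate needed by TEASER's scale stage can be lowered from order $\beta^{1/2}$ to order $\beta^{3/2}$, and no pooled estimator can lower it further. This is the square root of the rate needed without decoupling. The results are theoretical, and the constants have not been optimized. Sources confined to a smooth surface violate (A2) for small $\beta$, and the thresholds in that setting remain open.

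## References

[1] H. Yang, J. Shi, and L. Carlone, "TEASER: Fast and certifiable point cloud registration," *IEEE Trans. Robotics*, 2021. arXiv:2001.07715.

[2] S. H. Lee, J. Civera, and P. Vandewalle, "PCR-99: A practical method for point cloud registration with 99 percent outliers," arXiv:2402.16598.

[3] Z. Zhou *et al.*, "Sim(3)-TurboReg: Robust and efficient scale-aware registration via tri-scale consistency," arXiv:2611.14135.

[4] L. Carlone, "Estimation contracts for outlier-robust geometric perception," arXiv:2208.10521.

[5] L. Peng, M. Fazlyab, and R. Vidal, "Towards understanding the semidefinite relaxations of truncated least-squares in robust rotation search," arXiv:2207.08350.

[6] R. Wu, Y. Khoo, and W. Wang, "Inlier recovery for robust registration via Gram-matrix overlap," arXiv:2605.14444.

[7] J. Rosenblatt and P. D. Seymour, "The structure of homometric sets," *SIAM J. Algebraic Discrete Methods*, 1982.

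[8] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, 1941.

[9] M. Boutin and G. Kemper, "Which point configurations are determined by the distribution of their pairwise distances?" arXiv:math/0311004.

[10] C. M. Brown, "Inherent bias and noise in the Hough transform," *IEEE Trans. Pattern Anal. Machine Intell.*, 1983.

[11] B. S. Reddy and B. N. Chatterji, "An FFT-based technique for translation, rotation, and scale-invariant image registration," *IEEE Trans. Image Processing*, 1996.

[12] P. Mattila, *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

[13] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

## Appendices

We repeatedly use that every pair of inliers satisfies $|\rho-s^\circ r|\le2\beta$.

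### A. Proof of Proposition 3: Unrestricted Estimation

**Part 1.** The best consensus set has $\mu$-mass at least $p$, and $\omega$-mass $O(\beta^3)$ by (F2). Its $\nu$-mass is therefore at least $1/2$. By (F1), it contains two inliers with $r\ge r_0$. They also satisfy $|\rho-sr|\le2\beta$ for the estimated scale $s$. Hence $|s-s^\circ|\le4\beta/r_0$.

**Part 2.** Let $\nu_s$ be the law of $(a,sa+\beta e)$, and $\omega_0$ the law of $(a,e)$, where $a,e$ are independent and uniform in the unit ball. Take $\mu=p\nu_1+p\nu_2+(1-2p)\omega_0$ with $p=\beta^3$. Each $p\nu_s$ has density bounded by an absolute constant, so either can be counted among the outliers.

**Part 3.** The inliers form a clique because $r\le2$. Every clique satisfies the hypothesis of (F2) with $K=O(1+\kappa)$. ∎

### B. Proof of Theorem 4: Threshold of Adaptive Voting

**Part 1.** If two inliers have noise vectors $e,e'$, then $|\rho-s^\circ r|\le\|e-e'\|$. Since $\mathbb E\|e-e'\|^2\le2\beta^2$, we get $\Gamma(s^\circ)\ge p^2/2$.

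Let $s\in[1,2]$ with $|s-s^\circ|>4\beta/r_0$. An inlier pair contributes to $\Gamma(s)$ only if $r<r_0$. By (F1), these pairs contribute at most $p^2/4$.

For fixed $x$, the set of $x'$ with $\|a'\|\le1$ and $|\rho-sr|\le2\beta$ is covered by $O(\beta^{-5})$ balls of radius $\beta$. Indeed, above each source cube, the targets lie in a shell of radius at most 5 and thickness $O(\beta)$. By (A3), pairs containing an outlier contribute $O(\beta)$. Thus $\Gamma(s)\le p^2/4+O(\beta)<p^2/2$.

**Part 2.** The distance between two independent uniform points in the unit ball has density

$$f(r)=3r^2-\tfrac94r^3+\tfrac3{16}r^5,\qquad0\le r\le2.$$

This is strictly increasing on $[0,4/5]$, since $f'(r)\ge r(6-27r/4)$. For two outliers, $r$ and $\rho$ are independent, with densities $f$ and $g(\rho)=f(\rho/5)/5$. Consequently

$$J(s)=\int_0^2f(r)g(sr)\,dr$$

is strictly increasing on $[0,2]$.

The vote in (1) has integral $8\beta/3$ as a function of $\rho-sr$, and $g$, extended by zero, is Lipschitz. Mixed pairs contribute $O(p\beta)$ by the shell argument, and inlier pairs contribute at most $p^2$. Uniformly on $[0,2]$,

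$$\Gamma(s)=\tfrac83\beta J(s)+O(\beta^2+p\beta+p^2).$$

For $p\le c\sqrt\beta$ with $c$ small, this gives $\Gamma(2)>\max_{0\le s\le3/2}\Gamma(s)$.

The empirical scores converge almost surely at each $s$, by the strong law for U-statistics. They share a Lipschitz constant, so they converge uniformly on $[0,2]$, and the strict inequality persists. ∎

### C. Proof of Theorem 5: Noiseless Inliers

**Part 1.** For $M=sR$, count the ordered pairs $i\ne j$ with $b_i-b_j=M(a_i-a_j)$. Return the scale of a maximizer. This estimator is pooled, and the true $M$ has count at least $n(n-1)$.

For $s\ne s^\circ$, group the correspondences by the value of $b-Ma$. A group of size three or more would consist of inliers with distinct sources, forcing $s=s^\circ$. All groups thus have size at most two, and the count is at most $N$.

**Part 2.** Choose $y_1,\dots,y_n,z_1,\dots,z_n\in\mathbb R^3$ with coordinates algebraically independent over $\mathbb Q$. Define

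$$X=\{\Phi(y_i-y_j,\,z_i+z_j)\}_{i,j},\qquad X'=\{\Phi(y_i+y_j,\,z_i-z_j)\}_{i,j}.$$

They have the same TIMs, by linearity of $\Phi$ and (2) with $U=\{(y_i,z_i)\}$ and $V=\{(-y_j,z_j)\}$. The $n$ points with $i=j$ satisfy $b=a$ in $X$ and $b=2a$ in $X'$.

We check that $X$ is clean. Let $v_{ij}=(e_i-e_j,\,e_i+e_j)\in\mathbb R^{2n}$, where the $e_i$ are the standard basis vectors. These vectors are distinct and have norm 2, so no three are collinear. The TIM of two differently indexed points is $\Phi(y,z)$, where

$$y=\sum_m\alpha_my_m,\qquad z=\sum_m\gamma_mz_m,\qquad(\alpha,\gamma)=v_{ij}-v_{kl}\ne0.$$

In particular, the sources are distinct. The squared TRIM is $\|2y+z\|^2/\|y+z\|^2$, a rational function of the chosen coordinates. It equals 1 if $\alpha=0$, and 4 if $\gamma=0$.

Otherwise, its numerator and denominator are non-proportional quadratic forms of rank three, and hence irreducible. The function is then nonconstant and determines its denominator up to a scalar. It therefore determines $(\alpha,\gamma)$ up to a scalar.

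If one similarity fits three points, their three squared TRIMs have the same value. By algebraic independence, they are the same rational function. There are three cases.

- The function is nonconstant. Then the three vectors $v_{ij}$ are collinear, which is impossible.
- The function is 4. Then three index pairs share the value of $e_i+e_j$, which is impossible.
- The function is 1. Then three index pairs share the value of $e_i-e_j$, so each has $i=j$ and is an inlier.

For $X'$, the same argument applies with the last two cases exchanged. ∎

### D. Proof of Theorem 6: Noisy Inliers

**A Sidon set.** A set is *Sidon* if the sum of two of its elements determines them up to order. Each nonzero difference then occurs at most once. For every odd prime $m$, there is a Sidon set of $m$ integers in $[0,2m^2)$ [8].

Let $q=\lfloor1/(6\beta)\rfloor$. By Bertrand's postulate, choose an odd prime $m$ with $q^3/8\le m^2\le q^3/2$. Write the $m$ integers in base $q$ and multiply their digit vectors by $\beta$. The resulting set $T\subset\beta\{0,\dots,q-1\}^3$ is Sidon, because equal sums of digit vectors give equal sums of integers.

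**The instances.** Set $U=T\times T$ and $V=(-T)\times T$. As multisets,

$$U+V=(T-T)\times(T+T),\qquad U-V=(T+T)\times(T-T).$$

Each has $m^4$ points. Declare as inliers the $m^3$ points with $y=0$ in the first, and the $m^3$ points with $z=0$ in the second. The inlier rate is

$$p=1/m\ge\sqrt2\,q^{-3/2}\ge20\beta^{3/2}.$$

Perturb every point of $U$ and of $V$ by its own generic vector of norm at most $\beta/10$. Let $X=\Phi(U+V)$ and $X'=\Phi(U-V)$ for the perturbed sets. Within each instance the sources are now distinct, and the TIMs of $X$ and $X'$ agree by (2).

**Spread conditions.** Each coordinate of a source has magnitude at most $3q\beta\le1/2$, so $\|a\|\le1$. The inliers satisfy $\|b-a\|=\|y\|\le\beta$ in $X$, and $\|b-2a\|=\|z\|\le\beta$ in $X'$. This gives (A1).

Before the perturbation, the inlier sources lie in $\beta\mathbb Z^3$ with multiplicity at most $2m$. The outliers lie in $\Phi(\beta\mathbb Z^6)$ with multiplicity at most 2. After the perturbation, a ball of radius $\beta$ receives points from $O(1)$ lattice sites. The masses in (A2) and (A3) are therefore

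$$O(m/m^3)=O(\beta^3)\qquad\text{and}\qquad O\big(1/(m^4-m^3)\big)=O(\beta^6),$$

with absolute constants. ∎

### E. Proof of Lemma 8: Cancellation of Votes

**Local Plancherel inequality.** We use the standard bound

$$\int_D|\hat\alpha|^2\lesssim\beta^{-6}\|\alpha\|_\beta^2\tag{5}$$

for every cube $D\subset\mathbb R^6$ of side $1/\beta$. To prove it, modulate $\alpha$ so that $D$ is centered at zero. This leaves $|\alpha|$ unchanged. The indicator $I$ of $[-\beta/2,\beta/2]^6$ has $|\hat I|\ge c\beta^6$ on $D$, and $\|\alpha*I\|_2^2\lesssim\beta^6\|\alpha\|_\beta^2$. Plancherel's theorem gives (5).

**Transform of the kernel.** Write $\zeta=(\xi,\eta)$, $u=\|\xi\|$, $v=\|\eta\|$, and $\tau=\beta v$. We may assume $u,v>0$. The radial Fourier formula in each copy of $\mathbb R^3$ gives

$$\hat k_s(\zeta)=\frac{16\pi^2}{uv}\iint w(r)\,h\Big(\frac{\rho-sr}\beta\Big)\sin(ur)\sin(v\rho)\,d\rho\,dr.$$

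Since $h$ is even, integration in $\rho$ produces $\beta\hat h(\tau)\sin(svr)$. Let $W(t)=\int w(r)\cos(tr)\,dr$, a Schwartz function. Then

$$\hat k_s(\zeta)=8\pi^2\beta^3\;\frac{\hat h(\tau)}{\tau^2}\;\frac vu\big[W(sv-u)-W(sv+u)\big].\tag{6}$$

The moments of $h$ of orders 0 to 3 vanish, so $|\hat h(\tau)|/\tau^2\lesssim\tau^2(1+\tau)^{-9}$.

With $d=|sv-u|$, we claim that

$$\frac vu\,|W(sv-u)-W(sv+u)|\lesssim(1+d)^{-9}.$$

For $u\ge v/2$, this follows from the decay of $W$. For $u<v/2$, the mean value theorem bounds the left side by $2v\sup_{t\ge v/2}|W'(t)|\lesssim(1+v)^{-9}$, and $d\le2v$.

Next, $1+\beta\|\zeta\|\le1+3\tau+d\le3(1+\tau)(1+d)$. As $s$ ranges over $\mathcal S$, the numbers $sv$ form a progression of step $\tau$. Hence $\sum_s(1+d)^{-2}\lesssim1+1/\tau$, and

$$(1+\beta\|\zeta\|)^7\sum_s|\hat k_s(\zeta)|\lesssim\beta^3\frac{\tau^2}{(1+\tau)^2}\Big(1+\frac1\tau\Big)\le\beta^3.\tag{7}$$

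**Summation.** Fourier inversion and (7) give

$$\sum_s|\langle\alpha,\alpha'\rangle_s|\lesssim\beta^3\int(1+\beta\|\zeta\|)^{-7}\,|\hat\alpha|\,|\hat\alpha'|\,d\zeta.$$

Split the integral into cubes of side $1/\beta$, and apply Cauchy–Schwarz and (5) on each. The lemma follows because $\sum_{j\in\mathbb Z^6}(1+\|j\|)^{-7}<\infty$. ∎

### F. Proof of Theorem 7: Signed Voting

**Part 1.** Conditions (A2) and (A3) give $\|\nu\|_\beta^2\lesssim\beta^3$ and $\|\omega\|_\beta^2\lesssim\beta^6$. Expand $V(s)=\langle\mu,\mu\rangle_s$ and apply Lemma 8. For every $s\in\mathcal S$,

$$|V(s)-p^2\langle\nu,\nu\rangle_s|\lesssim p\beta^{3/2}+\beta^3.$$

This error is at most $p^2/100$ when $p\ge C\beta^{3/2}$ with $C$ large.

Choose $s^*\in\mathcal S$ within $\beta$ of $s^\circ$. Every inlier pair has $r\le2$, $\rho\le5$, and $|\rho-s^*r|\le4\beta$. Its vote for $s^*$ is nonnegative, and is at least $1/10$ if $r\ge r_0$. By (F1), $\langle\nu,\nu\rangle_{s^*}\ge3/40$.

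Suppose $|s-s^\circ|>20\beta/r_0$. Every inlier pair with $r\ge r_0/2$ has $|\rho-sr|>8\beta$, so $\langle\nu,\nu\rangle_s=0$. For all such $s\in\mathcal S$,

$$V(s^*)-V(s)\ge p^2/20.\tag{8}$$

**Part 2.** Let $V_N(s)$ be the average vote over pairs $i\ne j$. It has mean $V(s)$, and the variance formula for U-statistics [13] gives

$$\operatorname{Var}V_N(s)\le\frac4N\int(k_s*\mu)^2d\mu+\frac{2}{N(N-1)}\,\mathbb E\,k_s^2.$$

Each pair casts $O(1)$ bounded votes, so $\sum_sk_s^2\lesssim1$ pointwise. By Jensen's inequality, also $\sum_s(k_s*\nu)^2\lesssim1$.

For $g=k_s*\omega$, Lemma 8 and Cauchy–Schwarz on each $\beta$-cube give

$$\int g^2d\mu=\langle g\mu,\omega\rangle_s\lesssim\|g\mu\|_\beta\le\Big(\max_Q\mu(Q)\int g^2d\mu\Big)^{1/2}.$$

Thus $\int g^2d\mu\lesssim p\beta^3+\beta^6$. Summing over the $O(1/\beta)$ grid points,

$$\sum_s\int(k_s*\mu)^2d\mu\lesssim p^2+p\beta^2+\beta^5\lesssim p^2.$$

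It follows that $\sum_s\operatorname{Var}V_N(s)\lesssim p^2/N+1/N^2$. We may assume $p^2N\ge1$, since otherwise the claim is vacuous. By Chebyshev's inequality, $\max_s|V_N(s)-V(s)|<p^2/40$ except with probability $O(1/(p^2N))$. On this event, (8) gives the result. ∎

### G. Proof of Theorem 9: Number of Hypotheses

**1) Upper bound.** With $u=\|\xi\|$ and $v=\|\eta\|$, define for $s\in\mathcal S$

$$\Omega_s=\Big\{(\xi,\eta):\tfrac1{2\beta}\le v\le\tfrac1\beta,\ |u-sv|\le2\Big\},\qquad P(s)=\int_{\Omega_s}|\hat\mu|^2.$$

The function $P$ is pooled, because $|\hat\mu|^2$ is the Fourier transform of the TIM law. Each frequency lies in at most nine of the sets $\Omega_s$, and they all lie in a ball of radius $O(1/\beta)$. By (5),

$$\sum_sP(s)\lesssim\beta^{-6}\|\mu\|_\beta^2\lesssim p^2\beta^{-3}+1.\tag{9}$$

Fix a smooth, even $\chi\ge0$ on $\mathbb R^3$, supported in $\{1/2\le\|\xi\|\le1\}$, with integral 2. The Schwartz function $A(y)=\int\cos(\xi\cdot y)\chi(\xi)\,d\xi$ is at least $2\cos1>1$ on the unit ball. With $M=s^\circ R^\circ$, set

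$$\psi(a,b)=A(a)\,A\big((b-Ma-t^\circ)/\beta\big).$$

Then $\psi\ge1$ on the inliers. For each of the $O(\beta^{-3})$ source cubes, the suprema of $|\psi|$ over the target cubes sum to $O(1)$. By (A3), $\int|\psi|\,d\omega\lesssim\beta^3$, and so $\int\psi\,d\mu\ge p/2$.

Moreover, $|\hat\psi(\xi,\eta)|=\beta^3|\hat A(\xi+M^{\mathsf T}\eta)\hat A(\beta\eta)|$. This is supported in $\Omega_{s^*}$, where $s^*\in\mathcal S$ is within $\beta$ of $s^\circ$. Therefore

$$p\lesssim\|\psi\|_2\,P(s^*)^{1/2}\lesssim\beta^{3/2}P(s^*)^{1/2}.$$

For small $c$, the list $\{s\in\mathcal S:P(s)\ge cp^2\beta^{-3}\}$ contains $s^*$. By (9), its size is $O(1+\beta^3/p^2)$.

**2) Lower bound.** We place all $L$ transformations in every instance. A filter that changes only Fourier phases concentrates one of them into inliers and disperses the others among the outliers.

*Densities.* Let $M_k=s_kR_k$, and let $f$ be the uniform density on the unit ball. Let $G(y)=\beta^{-3}G_0(y/\beta)$, where $G_0$ is a fixed smooth probability density supported in the unit ball. Define

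$$g(b)=\prod_{i=1}^3\frac1\pi\Big[\frac{\sin^2(b_i/2)}{b_i^2}+\frac{\cos^2(b_i/2)}{(b_i-\pi)^2}\Big].$$

Each factor is the average of a Fejér kernel and its translate. Thus $g$ is a bounded probability density, $\hat g$ is supported in $[-1,1]^3$, and $g(b)\ge c(1+\|b\|^2)^{-3}$.

*Phases.* Fix a smooth, even function $\sigma$, equal to 1 on $[-\frac12,\frac12]^3$ and supported in $(-1,1)^3$. For $k\le L$ and $z\in\mathbb Z^3$, let $\theta_{k,z}=0$ if $\|z\|_\infty\le1$. Choose the other $\theta_{k,z}$ uniformly in $[-\pi,\pi]$, independently except that $\theta_{k,-z}=-\theta_{k,z}$. Set

$$\phi_k(\eta)=\sum_z\theta_{k,z}\,\sigma(\eta-z),\qquad\hat G_{\ell k}=\hat G\,e^{i(\phi_\ell-\phi_k)}.$$

Each $\phi_k$ is odd, vanishes on $[-1,1]^3$, and has uniformly bounded derivatives of each order. Hence $G_{\ell k}$ is a real Schwartz function with integral 1, and $G_{\ell\ell}=G$.

*Instances.* Define

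$$\mu_\ell(a,b)=f(a)\Big[(1-Lp)\,g(b)+p\sum_{k=1}^LG_{\ell k}(b-M_ka)\Big].\tag{10}$$

It has integral 1. Since $\phi_\ell$ vanishes on the support of $\hat g$,

$$\hat\mu_\ell(\xi,\eta)=e^{i\phi_\ell(\eta)}\Big[(1-Lp)\hat f(\xi)\hat g(\eta)+p\sum_k\hat f(\xi+M_k^{\mathsf T}\eta)\,\hat G(\eta)\,e^{-i\phi_k(\eta)}\Big].$$

So $|\hat\mu_\ell|^2$ does not depend on $\ell$. The term $k=\ell$ in (10) supplies the inliers and satisfies (A1) and (A2).

Put $F_\ell(a,b)=\sum_{k\ne\ell}G_{\ell k}(b-M_ka)$ and $\lambda=\sqrt{L\beta^{-3}\log(1/\beta)}$, so that $L\le\lambda$. We claim that some choice of phases gives

$$(1+\|b\|^2)^3\,|F_\ell(a,b)|\lesssim\lambda\qquad\text{for all }\ell,\ \|a\|\le1,\ b\in\mathbb R^3.\tag{11}$$

Given (11), we have $|F_\ell|\lesssim\lambda g$. Since $p\lambda\le c\varepsilon$, the outlier density

$$\omega_\ell=f\cdot\frac{(1-Lp)g+pF_\ell}{1-p}$$

lies between $(1-\varepsilon)f(a)g(b)$ and $(1+\varepsilon)f(a)g(b)$. It is therefore nonnegative and satisfies (A3), which proves the theorem.

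*Proof of (11).* For $j\in\{3,4\}$, Fourier inversion and integration by parts give $(1+\|b\|^2)^jF_\ell=\sum_{k\ne\ell}\sum_zY_{k,z}$, where

$$Y_{k,z}=\frac1{(2\pi)^3}\operatorname{Re}\int_{z+[-\frac12,\frac12]^3}e^{i\eta\cdot b}\,(1-\Delta_\eta)^j\Big[\hat G\,e^{i(\phi_\ell-\phi_k-\eta\cdot M_ka)}\Big]d\eta.$$

Because $\hat G(\eta)=\hat G_0(\beta\eta)$ and $\hat G_0$ is Schwartz, every choice of phases satisfies

$$|Y_{k,z}|\lesssim(1+\beta\|z\|)^{-5},\qquad\|\nabla_{a,b}Y_{k,z}\|\lesssim(1+\|z\|)(1+\beta\|z\|)^{-5}.\tag{12}$$

With $j=4$, summing (12) bounds the left side of (11) by $O(L\beta^{-3}/\|b\|^2)$. This proves (11) for $\|b\|>\beta^{-2}$.

Now take $j=3$, fix $\ell,a,b$, and condition on $\phi_\ell$. On the cell centered at $z$, with $\|z\|_\infty\ge2$, the function $\phi_k$ equals $\theta_{k,z}$ plus a function independent of $\theta_{k,z}$. Since $\mathbb E\,e^{-i\theta_{k,z}}=0$, we get $\mathbb E\,Y_{k,z}=0$. The remaining 27 cells for each $k$ contribute $O(L)$ to the mean of the sum.

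Changing the pair $\theta_{k,\pm z}$ affects at most 54 terms. It changes the sum by at most $d_{k,z}=C(1+\beta\|z\|)^{-5}$, and $\sum d_{k,z}^2\lesssim L\beta^{-3}$. The bounded differences inequality [14] bounds the probability of a deviation $t$ from the mean by

$$2\exp\Big(-2t^2\Big/\sum d_{k,z}^2\Big).$$

It extends to our infinite sum by uniform convergence. Taking $t=C\lambda$ with $C$ large makes this probability at most $\beta^{100}$.

Finally, take a $\beta^4$-net of $\{\|a\|\le1,\ \|b\|\le\beta^{-2}\}$ with $O(\beta^{-30})$ points. A union bound over the net and over $\ell\le\beta^{-3}$ gives phases for which (11) holds on the net. By (12), the sum is Lipschitz with constant $O(L\beta^{-4})$, so moving off the net adds $O(L)=O(\lambda)$. This proves (11). ∎
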